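\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}

\begin{document}

\title{A short proof of the expected Bayes Factor bound\\
for numerical error control\\
in Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Bayesian inverse problems the forward map is usually evaluated by a numerical solver, whose precision has to be chosen. Christen, Capistr\'an and Moreles proposed to base this choice on a bound for the expected deviation from 1 of the Bayes Factor of the numerical vs the exact model. Their argument expands a likelihood ratio and discards the remainder. We prove the same bound, with the same constant, in one displayed line. The idea is to move the mean of the data along the segment joining the exact and the numerical forward maps, so that the likelihood moves at constant speed in $L^1$. The proof covers correlated observations, an unknown noise level and solver errors of any size. The same line also gives the sharp dependence on the sample size and a bound on the expected distance between the two posteriors. An ODE example, solved in closed form, illustrates both.
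\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian Uncertainty Quantification (UQ) infers a parameter $\theta$ from noisy observations $\by$ of a Forward Map (FM), typically the solution of a differential equation. Write $\sigma$ for the noise level and $P_\Phi(\theta,\sigma)$ for the prior. The exact FM defines a likelihood $P_{\bY|\Phi}$, and with it a marginal likelihood and a posterior,
\begin{equation}\label{eqn.post}
\begin{split}
P_{\bY}(\by)&=\int P_{\bY|\Phi}(\by|\theta,\sigma)P_\Phi(\theta,\sigma)\,d\theta\, d\sigma,\\
P_{\Phi|\bY}(\theta,\sigma|\by)&=\frac{P_{\bY|\Phi}(\by|\theta,\sigma)P_\Phi(\theta,\sigma)}{P_{\bY}(\by)} .
\end{split}
\end{equation}
Computations use instead a solver with discretization $\alpha$, which gives numerical counterparts $P^\alpha_{\bY|\Phi}$, $P^\alpha_{\bY}$ and $P^\alpha_{\Phi|\bY}$. One would like to know how coarse $\alpha$ may be.

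\citet{Capistran2016} studied this question for ODEs through the Bayes Factor (BF) $P^\alpha_{\bY}(\by)/P_{\bY}(\by)$. \citet{CCM}, henceforth CCM, averaged over the data. Their main theorem bounds the expected deviation of the BF from 1 by an explicit multiple of the solver error. The bound was extended to Banach spaces and location-scale noise by \citet{Christen2017} and \citet{Capistran2022}, and applied to evolution PDEs by \citet{Daza2020}.

CCM expand the likelihood ratio to first order, integrate against the posterior, integrate again over the data and omit the higher order term. As written, this gives the inequality only to leading order. The proof of Theorem 4.1 in \citet{Christen2017} makes a similar approximation, replacing the likelihood ratio minus one by its logarithm.

A rigorous route can be assembled from known facts on Gaussian smoothing; the closest reference we know is \citet[equations (26), (42) and Proposition 7]{PW2016}. After using convexity of the total variation (TV) distance, one whitens the noise, reduces to one dimension by a rotation, computes the distance between two normal laws from the point where their densities cross, and bounds the resulting normal probability. A matrix inequality then turns the Mahalanobis distance into the expression of CCM. Using Pinsker's inequality in place of the exact computation gives the constant $1/2$ instead of $1/\sqrt{2\pi}$, which misses the theorem already for one observation.

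The proof given here keeps the convexity step and replaces all the others by one differentiation of the likelihood, in the original coordinates. Its ingredients are classical. Integrating a derivative along a segment is the usual way to compare a function with its translate; see the proof of Proposition 9.3 in \citet{Brezis2011}. The term by term estimate at the end is the one used by CCM. Our contribution is to notice that the first device produces exactly the linear term of CCM, with no remainder, so that the two together are a complete proof.

Section~\ref{sec.setting} fixes the notation. Section~\ref{sec:main} contains the theorem, its proof, a corollary and some remarks. An example is worked out in section~\ref{sec:exa}, and section~\ref{sec:discussion} closes with a discussion.

\section{Setting}\label{sec.setting}

We work with the model of CCM. Let $F_\theta$ be the FM, $f$ a real observation functional and $x_1,\dots,x_n$ the observation locations. Put $\vf_\theta=(f(F_\theta(x_1)),\dots,f(F_\theta(x_n)))'$. Given $\theta$ and $\sigma>0$, the data are
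$$
\by=\vf_\theta+\beps ,
$$
where $\beps$ is centered Gaussian with covariance $\sigma^2\bA^{-1}$ and $\bA=(a_{ij})$ is a known symmetric positive definite matrix. Thus
\begin{equation}\label{eqn.ll}
P_{\bY|\Phi}(\by|\theta,\sigma)=(2\pi\sigma^2)^{-n/2}|\bA|^{1/2}
\exp\Big\{-\frac{1}{2\sigma^2}(\by-\vf_\theta)'\bA(\by-\vf_\theta)\Big\}.
\end{equation}
We write $E$ for expectation over $\beps$, with $\theta$ and $\sigma$ fixed. The component $\varepsilon_i$ has standard deviation $\sigma b_i$, where $b_i=\sqrt{[\bA^{-1}]_{ii}}$, so
\begin{equation}\label{eqn.absmean}
E|\varepsilon_i|=\sqrt{2/\pi}\;\sigma b_i .
\end{equation}

The prior is $P_\Phi(\theta,\sigma)=g(\sigma)P_\Theta(\theta)$, and
$$
\frac{1}{\sigma^*}=\int\frac1\sigma\, g(\sigma)\,d\sigma .
$$
We take this integral to be finite, since otherwise the bound is vacuous. Prior densities are only a notation here, and any probability measures will do. In particular $\sigma^*=\sigma$ when $\sigma$ is known.

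\subsection{Global Error Control}

Replacing $F_\theta$ by the solver output $F^\alpha_\theta$ gives a vector $\vf^\alpha_\theta$, and $P^\alpha_{\bY|\Phi}$ is (\ref{eqn.ll}) with this vector as its mean. Both $\vf_\theta$ and $\vf^\alpha_\theta$ are measurable in $\theta$. Let $\bD_\theta=\vf^\alpha_\theta-\vf_\theta$. The only hypothesis on the solver is the global error bound of order $p$,
\begin{equation}\label{eqn.global_error}
|(\bD_\theta)_j|\le K|\alpha|^p\qquad\text{for all $\theta$ and $j=1,\dots,n$},
\end{equation}
where $|\alpha|$ measures the size of the discretization.

\subsection{Bayes Factors}

The marginal likelihoods are positive probability densities on $\R^n$, so the BF is defined for almost every $\by$. CCM call $\frac12|1-\mathrm{BF}|$ the ABF. Its expectation under the exact model is
$$
\mathrm{EABF}=\int\frac12\left|1-\frac{P^\alpha_{\bY}(\by)}{P_{\bY}(\by)}\right|P_{\bY}(\by)\,d\by
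=\frac12\int|P^\alpha_{\bY}(\by)-P_{\bY}(\by)|\,d\by ,
$$
which is the distance $\|P_{\bY}-P^\alpha_{\bY}\|_{TV}$.

\section{Main result}\label{sec:main}

The following is Theorem 3.1 of CCM.

\begin{theorem}\label{theo.main}
For every discretization $\alpha$ satisfying (\ref{eqn.global_error}),
\begin{equation}\label{eqn.main}
\mathrm{EABF}=\|P_{\bY}-P^\alpha_{\bY}\|_{TV}\le
\sqrt{\frac1{2\pi}}\;\frac{K|\alpha|^p}{\sigma^*}\sum_{i=1}^n\sum_{j=1}^n b_i|a_{ij}| .
\end{equation}
\end{theorem}

\begin{proof}
Fix $\theta$ and $\sigma$. For $0\le s\le1$ let $L_s(\by)$ be the density (\ref{eqn.ll}) with mean $\vf_\theta+s\bD_\theta$, so that $L_0$ is the exact likelihood and $L_1$ the numerical one. Then $\partial_sL_s=\sigma^{-2}(\by-\vf_\theta-s\bD_\theta)'\bA\bD_\theta\,L_s$. Under $L_s$ the residual $\by-\vf_\theta-s\bD_\theta$ has the law of $\beps$, whatever $s$ is. Hence
\begin{equation}\label{eqn.line}
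\int|L_1-L_0|\,d\by\le\int_0^1\!\!\int|\partial_sL_s|\,d\by\,ds
=\frac{E|\beps'\bA\bD_\theta|}{\sigma^2}
\le\sqrt{\frac2\pi}\,\frac{K|\alpha|^p}{\sigma}\sum_{i,j}b_i|a_{ij}| ,
\end{equation}
where the last step applies (\ref{eqn.absmean}) and (\ref{eqn.global_error}) to each term $\varepsilon_ia_{ij}(\bD_\theta)_j$. Since $|P^\alpha_{\bY}-P_{\bY}|\le\int|L_1-L_0|\,P_\Phi\,d\theta\,d\sigma$, integrating (\ref{eqn.line}) against the prior and dividing by 2 gives (\ref{eqn.main}). All integrands are nonnegative, so Tonelli's theorem justifies the changes in the order of integration.
\end{proof}

Nothing below is needed for the theorem. If the expectation in (\ref{eqn.line}) is evaluated instead of bounded, we obtain somewhat more.

\begin{corollary}\label{cor}
Let $S=\sum_{i,j}|a_{ij}|$ and
$$
B=\frac{1}{\sqrt{2\pi}\,\sigma^*}\int\sqrt{\bD_\theta'\bA\bD_\theta}\;P_\Theta(\theta)\,d\theta .
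$$
Under (\ref{eqn.global_error}), for each $k=1,\dots,n$,
\begin{equation}\label{eqn.sharp}
\mathrm{EABF}\le B\le\frac{K|\alpha|^p}{\sqrt{2\pi}\,\sigma^*}\sqrt S
\le\frac{K|\alpha|^p}{\sqrt{2\pi}\,\sigma^*}\,b_kS .
\end{equation}
Moreover,
\begin{equation}\label{eqn.postbound}
\int\big\|P_{\Phi|\bY}(\cdot|\by)-P^\alpha_{\Phi|\bY}(\cdot|\by)\big\|_{TV}\,P_{\bY}(\by)\,d\by\le2B .
\end{equation}
\end{corollary}

\begin{proof}
The variable $\beps'\bA\bD_\theta$ is centered Gaussian with variance $\sigma^2\bD_\theta'\bA\bD_\theta$. The first two steps of (\ref{eqn.line}) therefore give
\begin{equation}\label{eqn.joint}
\mathrm{EABF}\le\frac12\int\!\!\int|L_1-L_0|\,d\by\,P_\Phi\,d\theta\,d\sigma\le B .
\end{equation}
By (\ref{eqn.global_error}), $\bD_\theta'\bA\bD_\theta\le(K|\alpha|^p)^2S$. Apply the Cauchy--Schwarz inequality, in the inner product defined by $\bA$, to the coordinate vector $\be_k$ and to $\bA^{-1}\be_k$. It gives $1\le a_{kk}b_k^2\le Sb_k^2$, so $\sqrt S\le b_kS$ and (\ref{eqn.sharp}) follows.

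From (\ref{eqn.post}) and its numerical counterpart, for almost every $\by$,
$$
P_{\bY}\,\big(P_{\Phi|\bY}-P^\alpha_{\Phi|\bY}\big)
=(L_0-L_1)P_\Phi+(P^\alpha_{\bY}-P_{\bY})\,P^\alpha_{\Phi|\bY}.
$$
Take absolute values, integrate over $\theta$, $\sigma$ and $\by$, and divide by 2. By (\ref{eqn.joint}) each term on the right contributes at most $B$, which proves (\ref{eqn.postbound}).
\end{proof}

\subsection{Remarks on Theorem~\ref{theo.main}}

\begin{itemize}

\item CCM print the right hand side as $\sqrt{\frac1{2\pi}}\frac n{\sigma^*}K|\alpha|^p\frac{b_i}{n}\sum_i\sum_j|a_{ij}|$, with $b_i$ in front of the sum. They take $\bA^{-1}$ to be a correlation matrix, so every $b_i$ equals 1 and their statement coincides with (\ref{eqn.main}). For general $\bA$ both placements are valid: (\ref{eqn.main}) has $b_i$ inside the sum, and (\ref{eqn.sharp}) allows any single $b_k$ in front, even the smallest.

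\item The proof does not require $|\alpha|$ to be small, and it uses only the prior mean of $1/\sigma$. An expansion of the likelihood ratio has to deal with the term $\bD_\theta'\bA\bD_\theta/(2\sigma^2)$, which need not be integrable. For instance, $g(\sigma)=2\sigma$ on $(0,1)$ has $\sigma^*=1/2$, while the prior mean of $\sigma^{-2}$ is infinite.

\item For uncorrelated data $\bA=\mathbf I$ and $S=n$. By (\ref{eqn.sharp}), the threshold $\mathrm{EABF}\le1/20$ of CCM is met when
\begin{equation}\label{eqn.tol}
K|\alpha|^p\le\frac{\sqrt{2\pi}}{20}\,\frac{\sigma^*}{\sqrt n},
\end{equation}
whereas (\ref{eqn.main}) asks for $n$ in place of $\sqrt n$. In their logistic example, with $n=26$ and $\sigma=30$, the tolerated solver error rises from about $0.14$ to about $0.74$.

\item We claim no novelty for the inequality $\mathrm{EABF}\le B$, which also follows from the results in \citet{PW2016} mentioned in section~\ref{sec:intro}. Passing from joint laws to averaged posteriors, as in (\ref{eqn.postbound}), is also standard; see \citet[Appendix A.3]{SG2026} for a Kullback--Leibler version.

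\item The argument applies to other noise laws. Suppose the errors $\varepsilon_i/\sigma$ are independent with a $C^1$ density $\rho$, whose derivative we denote by $\dot\rho$. The product rule gives $\int|\partial_sL_s|\,d\by\le nK|\alpha|^p\|\dot\rho\|_{L^1}/\sigma$. If $\rho$ is symmetric and unimodal then $\|\dot\rho\|_{L^1}=2\rho(0)$, and so $\mathrm{EABF}\le\rho(0)\,nK|\alpha|^p/\sigma^*$. For such $\rho$ this is the location-scale bound quoted in \citet[Theorem 6]{Daza2020}.

\end{itemize}

\section{Example using an ODE: Euler's method}\label{sec:exa}

Consider the initial value problem
$$
\frac{dX}{dt}=2\max(1-t,0),\qquad X(0)=\theta ,
$$
observed at times $1,\dots,n$, with $\bA=\mathbf I$ and $\sigma$ known. The exact solution equals $\theta+1$ at all these times. Euler's method with step $\alpha=h=1/N$ returns
$$
\theta+2h\sum_{l=0}^{N-1}(1-lh)=\theta+1+h ,
$$
so (\ref{eqn.global_error}) holds with $K=p=1$. Give $\theta$ a centered normal prior with variance $\tau^2$, and put $v=\tau^2+\sigma^2/n$.

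Under the two marginal likelihoods the sample mean $\bar y$ is normal with variance $v$, and its mean is $1$ or $1+h$. The vector of deviations $y_i-\bar y$ is independent of $\bar y$ and has the same law in both models. The EABF is thus the TV distance between the two laws of $\bar y$. Their densities cross at $1+h/2$, so with $Z$ standard normal
$$
\mathrm{EABF}=\Pr\Big(|Z|\le\frac{h}{2\sqrt v}\Big).
$$
Here $B=\sqrt n\,h/(\sqrt{2\pi}\,\sigma)$, which equals the $\sqrt S$ bound in (\ref{eqn.sharp}). As $h\to0$ the ratio $\mathrm{EABF}/B$ tends to $(1+n\tau^2/\sigma^2)^{-1/2}$, and this is arbitrarily close to 1 for small $\tau$. Hence, for uncorrelated data, neither the factor $\sqrt n$ nor the constant $1/\sqrt{2\pi}$ can be lowered in a bound valid for all priors.

The two posteriors are normal with variance $w\sigma^2/n$, where $w=\tau^2/v$, and their means are $w(\bar y-1)$ and $w(\bar y-1-h)$. For all data their TV distance is
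$$
\Pr\Big(|Z|\le\frac{h\sqrt{nw}}{2\sigma}\Big).
$$
For fixed $h$ and $\tau$ this tends to 1 as $n\to\infty$, while the EABF stays below $h/(\sqrt{2\pi}\,\tau)$. A small EABF alone therefore does not make the posteriors close. The tolerance (\ref{eqn.tol}) does control them: by (\ref{eqn.postbound}) it keeps their expected TV distance at most $1/10$.

\section{Discussion}\label{sec:discussion}

A solver error translates the likelihood in data space, and a density translated along a segment moves at constant speed in $L^1$. The first order term computed by CCM is that speed, and hence the length of a path joining the two likelihoods. This explains why their bound is correct at every discretization, although it was derived by omitting a remainder.

The proof uses no structure on $\theta$ beyond measurability, so it applies unchanged to function valued parameters when both models share the prior. Like the original theorem, the bounds are averages over data generated by the exact model and do not certify a particular data set. In applications the remaining task is to verify (\ref{eqn.global_error}), or to estimate the prior average $B$, for the solver at hand.

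\end{document}
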